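\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Robust stability of moving horizon estimation with adaptive arrival cost:
a corrected theorem and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deniz et al.\ (arXiv:1906.01060) state that moving horizon estimation with an
adaptive arrival cost is robustly globally asymptotically stable for nonlinear
detectable systems on compact constraint sets. We show that the theorem is false
as stated. We then add two hypotheses to theirs, a lower bound on three exponents
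and local stabilizability, and give a short proof of the claimed conclusions for
the same estimator: robust stability for all sufficiently long horizons, gains
independent of the horizon, and convergence under vanishing disturbances. The
proof applies one elementary inequality for tail sums twice. Examples with a
scalar state show that neither added hypothesis can be omitted.
\end{abstract}

\section{Introduction}

A state estimator has to forget a wrong initial guess without letting noise
accumulate. Moving horizon estimation (MHE) tries to do so by fitting the model to
the last $N$ measurements and summarizing the older ones in an arrival cost. Whether
it succeeds depends on how that cost is centred and weighted.

Stability for observable nonlinear systems was studied in \cite{rao}. For
detectable systems with bounded disturbances, robust global asymptotic stability
(RGAS) was obtained in \cite{ji,muller} with a max-term in the objective. The plain
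sum of stage costs is also treated in \cite{muller}, with gains that grow with $N$.
Deniz et al.\ \cite{deniz} keep the plain sum, centre the arrival cost at a
smoothed estimate, and adapt its weight as in \cite{sanchez}. Their Theorem~1
asserts RGAS, and the accompanying text adds uniformity in $N$ and convergence.

Later work follows two routes. The first discounts old stage costs
\cite{knufer,schiller}. It gives very short proofs, but for a different estimator.
The second, due to Allan and Rawlings \cite{allan19,allan21}, keeps the undiscounted
cost, assumes incremental stabilizability, and constructs a Lyapunov-like
``Q-function'' from optimal costs and a storage function for detectability. Both
routes handle MHE by iterating a bound on the error at the \emph{end} of a window.
This requires the prior to be the filtered estimate, or at least as accurate
\cite[Assumption~1]{hu}. The smoothed prior of \cite{deniz} is taken from the
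\emph{beginning} of the previous window, so that iteration does not apply.

Theorem~1 of \cite{deniz} cannot be proved as printed: Example~1 below satisfies its
hypotheses and is unstable for every $N$. We prove its conclusions, for the
unchanged estimator, after adding a condition on the exponents
(Assumption~\ref{a:exp}) and local stabilizability (Assumption~\ref{a:stab}). The
idea is that a sequence decays exponentially if each of its tail sums is bounded by
a fixed multiple of the first term of that tail. Optimality gives such a bound, up
to noise, for the errors inside one window. Telescoping the optimal costs gives it
for the errors of successive priors. No storage function or infinite-horizon problem
is needed, and no earlier result is invoked.

The closest work is \cite{allan19,allan21}. The use of stabilizability comes from
there, and our estimate for one window is a counterpart, on compact sets, of their
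exponential bound for full information estimation. Deducing exponential decay from
summability is a classical idea associated with Datko \cite{datko}. Comparing
successive optimal costs under detectability, and extending a local cost bound to a
larger set, are techniques from predictive control without terminal conditions
\cite{grimm,boccia}. What this paper adds is the direct argument by tail sums, its
application to the smoothed prior, and the counterexamples.

Section~2 fixes the setting and Section~3 proves the corrected theorem. The
counterexamples are in Section~4, and Section~5 concludes.

\section{Preliminaries and setup}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and
$\|\boldsymbol w\|_{[j,k]}=\max_{j\le i\le k}|w_i|$. Empty sums and maxima are zero.
The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual
meaning. The letter $C$ denotes a positive constant that may change from line to
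line. It depends only on the system, the constraint sets, the stage cost and the
constants in the assumptions, and never on the horizon, the time or the data.

\subsection{Problem statement}

The system is
\begin{equation}\label{sys}
x_{k+1}=f(x_k,w_k),\qquad y_k=h(x_k)+v_k,
\end{equation}
where $f$ and $h$ are continuous and $x_k,w_k,v_k$ remain in compact sets
$\X,\W,\V$. An initial guess $\bar x_0\in\X$ is given.

A \emph{fit} $\xi$ on $[j,k]$ consists of states $\xi_j,\dots,\xi_k\in\X$ and
disturbances $\omega_i\in\W$, $\nu_i\in\V$ such that
\[
\xi_{i+1}=f(\xi_i,\omega_i),\qquad y_i=h(\xi_i)+\nu_i\qquad(j\le i<k).
\]
Its cost is $L(\xi)=\sum_{i=j}^{k-1}\ell(\omega_i,\nu_i)$. The true trajectory is a
fit on every interval. At time $k$ the estimator solves
\begin{equation}\label{mhe}
\Psi_k=\min\{\Gamma_t(\xi_t)+L(\xi):\ \xi\text{ a fit on }[t,k]\},
\qquad t=\max\{0,k-N\}.
\end{equation}
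The costs are continuous, so a minimizer exists. We choose any one and denote it by
$\hat x_{i|k},\hat w_{i|k},\hat v_{i|k}$. The arrival cost $\Gamma_t$ is centred at
$\bar x_t$, where
\begin{equation}\label{prior}
\bar x_{t+1}=\hat x_{t+1|t+N}\qquad(t\ge0).
\end{equation}

In \cite{deniz}, $\Gamma_t(\chi)$ is the $P_t^{-1}$-weighted norm of
$\chi-\bar x_t$, squared in the least-squares case. By the Sherman--Morrison
formula, the adaptive rule \cite[(5)]{deniz} with parameters $\sigma,c>0$ reads
\begin{equation}\label{adapt}
\begin{gathered}
W_t=(P_{t-1}^{-1}+\bar x_t\bar x_t^T)^{-1},\qquad
\varphi_t=1-\frac{|\hat v_{t|t+N}|^2}{\sigma(1+\bar x_t^TP_{t-1}\bar x_t)},\\
P_t=\begin{cases}W_t/\varphi_t&\text{if }\operatorname{Tr}(W_t)/\varphi_t\le c,\\
W_t&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}

Assumptions~\ref{a:prior}--\ref{a:stage} are those of \cite{deniz}. Our proof uses
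the weights only through the first, which combines \cite[(7)--(9)]{deniz}.

\begin{assumption}\label{a:prior}
The functions $\Gamma_t$ are continuous, and for constants $a\ge1$ and
$0<\underline c_p\le\bar c_p$ independent of $t$ and $N$,
\[
\underline c_p|\chi-\bar x_t|^a\le\Gamma_t(\chi)\le\bar c_p|\chi-\bar x_t|^a
\qquad(\chi\in\X).
\]
\end{assumption}

\begin{definition}
System \eqref{sys} is \emph{incrementally input/output-to-state stable} (i-IOSS) if
there are $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K$ such that any
two solutions $\xi,\xi'$, driven by $\omega,\omega'$, satisfy for all $s\ge0$
\[
|\xi_s-\xi'_s|\le\max\Big\{\beta(|\xi_0-\xi'_0|,s),\
\max_{i<s}\gamma_1(|\omega_i-\omega'_i|),\
\max_{i<s}\gamma_2(|h(\xi_i)-h(\xi'_i)|)\Big\}.
\]
\end{definition}

\begin{assumption}\label{a:ioss}
The system is i-IOSS, and $\beta(r,s)\le c_\beta r^ps^{-q}$ for $s\ge1$, where
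$q\ge p\ge0$.
\end{assumption}

\begin{assumption}\label{a:stage}
The stage cost is continuous. There are $\mathcal K_\infty$ functions such that, on
$\W\times\V$,
\[
\underline\gamma_w(|w|)+\underline\gamma_v(|v|)\le\ell(w,v)
\le\bar\gamma_w(|w|)+\bar\gamma_v(|v|),
\]
and positive constants such that
$\gamma_1(3\underline\gamma_w^{-1}(r))\le c_1r^{\alpha_1}$ and
$\gamma_2(3\underline\gamma_v^{-1}(r))\le c_2r^{\alpha_2}$.
\end{assumption}

The next two assumptions are not in \cite{deniz}.

\begin{assumption}\label{a:exp}
$\min\{p,a\alpha_1,a\alpha_2\}\ge1$.
\end{assumption}

\begin{assumption}\label{a:stab}
There are $\eta,\kappa>0$ with the following property, whatever the measurements.
If $\xi$ is a fit on $[j,k]$ whose stage costs are all at most $\eta$, and
$\chi\in\X$ satisfies $|\chi-\xi_j|^a\le\eta$, then some fit $\xi'$ on $[j,k]$ has
\[
\xi'_j=\chi,\qquad L(\xi')\le\kappa\big(|\chi-\xi_j|^a+L(\xi)\big).
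\]
\end{assumption}

For positive definite quadratic costs, Assumption~\ref{a:exp} holds when $p=1$ and
$\gamma_1,\gamma_2$ are linear, since then $a=2$ and $\alpha_1=\alpha_2=1/2$. For
the same costs, Assumption~\ref{a:stab} holds when $f(x,w)=f_0(x)+w$, the maps
$f_0,h$ are Lipschitz on $\X$, and $0$ is interior to $\W$ and $\V$. Indeed, the
choice
\begin{equation}\label{onestep}
\omega'_j=\omega_j+f_0(\xi_j)-f_0(\chi),\qquad \nu'_j=\nu_j+h(\xi_j)-h(\chi)
\end{equation}
is admissible for small $\eta$ and rejoins $\xi$ after one step.

\begin{definition}
The estimator is \emph{RGAS} if there are $\Phi\in\mathcal{KL}$ and
$\pi_w,\pi_v\in\mathcal K$ such that, for all admissible trajectories, all initial
guesses and all $k\ge0$,
\begin{equation}\label{rgas}
|x_k-\hat x_{k|k}|\le\Phi(|x_0-\bar x_0|,k)+\pi_w(\|\boldsymbol w\|_{[0,k-1]})
+\pi_v(\|\boldsymbol v\|_{[0,k-1]}).
\end{equation}
\end{definition}

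\section{Robust stability under bounded disturbances}

\begin{theorem}\label{main}
Consider system \eqref{sys} with compact constraint sets and the estimator
\eqref{mhe}--\eqref{prior}, with weights generated by \eqref{adapt} or in any other
way. Suppose that Assumptions~\ref{a:prior}--\ref{a:stab} hold. Then there are
$\mathcal N$, $C$ and $\lambda\in(0,1)$ such that, for every $N\ge\mathcal N$,
inequality \eqref{rgas} holds with
\[
\Phi(r,k)=C\lambda^{k/a}r,\qquad \pi_w=C\bar\gamma_w^{1/a},\qquad
\pi_v=C\bar\gamma_v^{1/a}.
\]
For these horizons, $w_k\to0$ and $v_k\to0$ imply $x_k-\hat x_{k|k}\to0$.
\end{theorem}

\begin{proof}
Fix $M\ge\max\{\eta,(\operatorname{diam}\X)^a\}$ and put
\[
d_i=\ell(w_i,v_i),\qquad B_t=|\bar x_t-x_t|^a,\qquad E_k=|\hat x_{k|k}-x_k|^a.
\]
We use $|u+u'|^a\le2^a(|u|^a+|u'|^a)$ without comment.

\step{Step 1: tail sums.}
Let $K>1$ and $\rho=1-1/K$. If nonnegative numbers $e_t,\dots,e_n$ and $R$ satisfy
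\[
\sum_{i=j}^ne_i\le K\Big(e_j+\sum_{i=j}^{n-1}d_i\Big)+R\qquad(t\le j\le n),
\]
then
\begin{equation}\label{tail}
e_n\le K\Big(\rho^{n-t}e_t+\sum_{i=t}^{n-1}\rho^{n-1-i}d_i\Big)+R.
\end{equation}
Indeed, $U_j=\sum_{i=j}^ne_i-K\sum_{i=j}^{n-1}d_i-R$ is at most $Ke_j$, so
$U_{j+1}=U_j-e_j+Kd_j\le\rho U_j+Kd_j$. Iterate, and note that $U_n=e_n-R$.

\step{Step 2: detectability in summed form.}
Successive priors do not form a fit, so we allow jumps. A \emph{chain} on $[j,k]$ is
a sequence $b_j,\dots,b_k\in\X$ together with, for each $j\le i<k$, a fit on
$[i,i+1]$ from some point $z_i$ to $b_{i+1}$. The \emph{price} $g_i$ of this link is
$|z_i-b_i|^a$ plus its stage cost. We claim that the errors $e_i=|b_i-x_i|^a$ of any
chain satisfy
\begin{equation}\label{sum}
\sum_{i=j}^ke_i\le C\Big(e_j+\sum_{i=j}^{k-1}(g_i+d_i)\Big).
\end{equation}

First take two fits $\xi,\xi'$ on $[i,i+s]$, $s\ge1$, and let $r$ be the largest
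stage cost in either. Their process disturbances differ by at most
$2\underline\gamma_w^{-1}(r)$. They fit the same measurements, so their values of
$h$ differ by at most $2\underline\gamma_v^{-1}(r)$. Hence
\[
|\xi_{i+s}-\xi'_{i+s}|\le
\max\{c_\beta s^{-q}|\xi_i-\xi'_i|^p,\ c_1r^{\alpha_1},\ c_2r^{\alpha_2}\}.
\]
Both $r$ and $|\xi_i-\xi_i'|$ are bounded by compactness. Raising to the power $a$
and using Assumption~\ref{a:exp} and $q\ge p$, we find $A$, independent of $s$, with
\begin{equation}\label{pair}
|\xi_{i+s}-\xi'_{i+s}|^a\le A\big(s^{-1}|\xi_i-\xi'_i|^a+L(\xi)+L(\xi')\big).
\end{equation}

Next take a chain on $[i,i+s]$ of total price $G$, and let $C_s$ denote constants
that may also depend on $s$. If $G$ is below a positive threshold depending on $s$,
there is a fit $\xi$ on $[i,i+s]$ with
\[
\xi_i=b_i,\qquad L(\xi)+|\xi_{i+s}-b_{i+s}|^a\le C_sG.
\]
This is trivial for $s=0$. For the induction step, replace the last $s-1$ links by
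such a fit and prefix the step from $z_i$ to $b_{i+1}$. The result is a fit from
$z_i$ that obeys the required bound. For small $G$, Assumption~\ref{a:stab} gives a
fit from $b_i$ of cost at most $C_sG$. By \eqref{pair}, the $a$th power of the
distance between the endpoints of these two fits is at most $C_sG$, which completes
the induction.

Comparing $\xi$ with the true trajectory in \eqref{pair} gives, for $s\ge1$,
\begin{equation}\label{block}
e_{i+s}\le 2^aAs^{-1}e_i+C_s\sum_{l=i}^{i+s-1}(g_l+d_l).
\end{equation}
After enlarging $C_s$ this also holds above the threshold, because $e_{i+s}\le M$.
Fix an integer $m\ge2^{a+1}A$. For $j<l<j+m$, bound $e_l$ by \eqref{block} started
at $j$. For $l\ge j+m$, bound it by \eqref{block} started at $l-m$. On summing over
$l\le k$, the terms $e_{l-m}$ contribute at most half of the left side of
\eqref{sum}, and each $g_i+d_i$ occurs at most $2m$ times. This proves \eqref{sum}.

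\step{Step 3: the errors inside one window.}
In this step and the next, assume that every $d_i$ involved is at most a constant
$\delta\le\eta$, fixed below. Let $k\ge1$ and $t=\max\{0,k-N\}$. The true trajectory
is feasible in \eqref{mhe}, so
\begin{equation}\label{value}
\Psi_k\le\bar c_pB_t+\sum_{i=t}^{k-1}d_i.
\end{equation}
Consider the chain $\bar x_t,\hat x_{t+1|k},\dots,\hat x_{k|k}$ with
$z_i=\hat x_{i|k}$. Its errors run from $e_t=B_t$ to $e_k=E_k$, and its total price
is at most $C\Psi_k$. For $j>t$, optimality shows that its part on $[j,k]$ is a
cheapest fit starting at $\hat x_{j|k}$. If $e_j\le\eta$, then
Assumption~\ref{a:stab}, applied to the true trajectory, bounds the cost of that
part by $\kappa(e_j+\sum_{i=j}^{k-1}d_i)$. Thus \eqref{sum} gives a constant
$K_0\ge2$, independent of $\delta$, such that
\[
U_j:=\sum_{i=j}^ke_i-K_0\sum_{i=j}^{k-1}d_i\le K_0e_j
\qquad\text{if $j=t$ or $e_j\le\eta$.}
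\]
Set $K=K_0M/\eta$ and $\delta=\eta/(2K^2)$, so that $K_0\delta\le\eta$. Then
$U_{j+1}=U_j-e_j+K_0d_j$ is at most $K_0\eta$ if $e_j\le\eta$, and at most $U_j$
otherwise. By induction $U_j\le K_0M$ throughout the window. Hence $U_j\le Ke_j$ for
every $j$, including those with $e_j>\eta$. As $K\ge K_0$, Step~1 applies with $R=0$
and $\rho=1-1/K$:
\begin{equation}\label{window}
E_k\le K\Big(\rho^{k-t}B_t+\sum_{i=t}^{k-1}\rho^{k-1-i}d_i\Big).
\end{equation}
This also holds for $k=0$, since $\hat x_{0|0}=\bar x_0$.

\step{Step 4: the errors of the priors.}
By \eqref{prior}, the priors form a chain with $z_t=\hat x_{t|t+N}$ and prices
\[
g_t=|z_t-\bar x_t|^a+\ell(\hat w_{t|t+N},\hat v_{t|t+N}).
\]
Let $N$ be so large that $K\rho^NM\le\eta/2$. Then \eqref{window} gives
$E_{t+N}\le\eta/2+K^2\delta=\eta$. By Assumption~\ref{a:stab}, the optimal fit on
$[t,t+N]$ can be extended by one step at cost at most $\kappa(E_{t+N}+d_{t+N})$.
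Deleting its first step leaves a candidate for the next window. This candidate
starts at $\bar x_{t+1}$ and so has zero arrival cost. Therefore
\[
\min\{1,\underline c_p\}\,g_t\le\Psi_{t+N}-\Psi_{t+N+1}+\kappa(E_{t+N}+d_{t+N}).
\]
Let $k\ge N$, $n=k-N$ and $0\le j\le n$. Sum over $j\le t<n$, and bound
$\Psi_{j+N}$ by \eqref{value} and each $E_{t+N}$ by \eqref{window}. Inserting the
result into \eqref{sum}, and using $\sum_{s\ge0}\rho^s=K$, we obtain
\[
\sum_{t=j}^nB_t\le C\Big(B_j+\sum_{i=j}^{k-1}d_i\Big)+C\rho^N\sum_{t=j}^{n-1}B_t.
\]
Choose $\mathcal N$ so that $N\ge\mathcal N$ also implies $C\rho^N\le1/2$, and
absorb the last sum on the left. Step~1 now applies with the constant
$K'=\max\{2C,K\}$, the rate $\lambda=1-1/K'\ge\rho$ and $R=K'\sum_{i=n}^{k-1}d_i$:
\[
B_n\le K'\Big(\lambda^{n-j}B_j+\sum_{i=j}^{n-1}\lambda^{n-1-i}d_i
+\sum_{i=n}^{k-1}d_i\Big).
\]
Substitute this into \eqref{window}. Since $\rho^N\le\lambda^N\le\lambda^{k-1-i}$
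for $i\ge n$,
\begin{equation}\label{final}
E_k\le C\Big(\lambda^{k-j}B_j+\sum_{i=j}^{k-1}\lambda^{k-1-i}d_i\Big).
\end{equation}
For $k<N$ and $j=0$ the same bound follows directly from \eqref{window}. So
\eqref{final} holds whenever $0\le j\le\max\{0,k-N\}$ and
$d_j,\dots,d_{k-1}\le\delta$.

\step{Step 5: conclusion.}
Let $D=\max_{i<k}d_i$. If $D\le\delta$, use \eqref{final} with $j=0$. Otherwise
$E_k\le M\le MD/\delta$. In both cases $E_k\le C(\lambda^kB_0+D)$. Bounding $D$ by
Assumption~\ref{a:stage} and taking $a$th roots gives \eqref{rgas}. If the
disturbances tend to zero, then $d_i\to0$. Fix $j$ with $d_i\le\delta$ for all
$i\ge j$, and let $k\to\infty$ in \eqref{final} to get $E_k\to0$.
\end{proof}

\begin{remark}
The functions in Theorem~\ref{main} do not depend on $N$. Taking
$N\ge\max\{k,\mathcal N\}$ shows that, under the same assumptions, the full
information estimator is RGAS too.
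\end{remark}

\begin{remark}
Three steps of the argument in \cite{deniz} are not valid. The display before its
(15) bounds the optimal cost from below using $N$ copies of an arbitrary single
stage. Its (21) bounds three powers of the prior error by the one with the largest
exponent, which fails for errors below one. Its (29)--(30) are iterated as if the
prior were $\hat x_{t|t}$ instead of \eqref{prior}.
\end{remark}

\section{Examples}

In each example the state is scalar, $f$ is Lipschitz, and the constraint sets are
compact, convex and contain $0$, as required in \cite{deniz}. The arrival cost is
$\Gamma_t(\chi)=H_t(\chi-\bar x_t)^2$ with $H_t=1/P_t$, so $a=2$. The first branch
of \eqref{adapt} becomes
\begin{equation}\label{scalar}
H_t=\big(1-|\hat v_{t|t+N}|^2/\sigma\big)H_{t-1}+\bar x_t^2.
\end{equation}
This rule alone does not bound $H_t$ from above, as the case of zero residuals
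shows. Assumption~\ref{a:prior} is thus a real hypothesis, and we check it.

\subsection{Example 1: the original statement fails for every horizon}

Take
\[
f(x,w)=2x+w,\qquad h(x)=x,\qquad \ell(w,v)=w^2+v^6,\qquad \X=\W=\V=[-1,1],
\]
with $H_0=\sigma=2$ and $c=1$. Assumptions~\ref{a:ioss} and~\ref{a:stage} hold with
$\beta(r,s)=2^{-s}r$, $\gamma_1(r)=2r$, $\gamma_2(r)=4r$, $p=q=1$, $\alpha_1=1/2$
and $\alpha_2=1/6$. Assumption~\ref{a:stab} follows from \eqref{onestep}, whereas
$a\alpha_2=1/3$ violates Assumption~\ref{a:exp}. Let the true disturbances be zero.
The only true trajectory that stays in $\X$ is then $x_k=0$, so $y_k=0$.

We first verify Assumption~\ref{a:prior}, uniformly in $N$ and $\bar x_0$. Write
$z_t=\hat x_{t|t+N}=-\hat v_{t|t+N}$. The least cost of a fit of given length from
$\chi$ is convex and even in $\chi$, hence nondecreasing in $|\chi|$. It follows that
\[
|z_t|\le|\bar x_t|,\qquad|\bar x_{t+1}|\le2|z_t|.
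\]
Otherwise, starting at $\bar x_t$, or respectively taking $\omega_t=0$, and then
continuing optimally would be strictly cheaper. If $H_{t-1}\ge2$, the first
inequality puts the right side of \eqref{scalar} in $[2,H_{t-1}+1]$, so the first
branch of \eqref{adapt} applies. The rule is implicit, since $z_t$ depends on $H_t$.
This dependence is continuous by strict convexity, so the intermediate value theorem
gives a solution, and we take any one. By the second inequality,
$u_t=H_t+4z_t^2$ satisfies
\[
u_t\le u_{t-1}+z_t^2(4-H_{t-1}/2).
\]
Thus $u_t\le u_{t-1}$ if $H_{t-1}\ge8$, and $u_t\le12+3$ otherwise. Since $u_0\le6$,
we have $2\le H_t\le15$ for all $t$. (If the residual in \eqref{adapt} is evaluated
at the prior instead, then simply $H_t=2$.) All hypotheses of
\cite[Theorem~1]{deniz} hold.

Now fix $N\ge1$. If $|\bar x_t|\le2^{-N}$, the unforced motion from $\bar x_t$ is a
fit of cost at most $64^N\bar x_t^6$. So $|z_t-\bar x_t|$ and all
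$|\hat w_{i|t+N}|$ are at most $8^N|\bar x_t|^3$, and
\[
\hat x_{t+s|t+N}=2^s\bar x_t+O(|\bar x_t|^3)\qquad(0\le s\le N),
\]
with a constant depending only on $N$. Hence there is $r_N>0$ such that
\[
|\bar x_t|\le r_N\quad\Longrightarrow\quad
|\hat x_{t+N|t+N}|\ge|\bar x_{t+1}|\ge\tfrac32|\bar x_t|.
\]
For every $0<|\bar x_0|\le r_N$ the priors eventually leave $[-r_N,r_N]$. At the
first $t$ with $|\bar x_{t+1}|>r_N$, the estimation error at time $t+N$ exceeds
$r_N$. But \eqref{rgas} would bound that error by $\Phi(|\bar x_0|,0)$, which tends
to zero with $\bar x_0$. The estimator is not RGAS for any $N$.

The least-squares cost $\ell=w^2+v^2$ with the sensor $h(x)=x^3$ gives the same
optimization problems for given weights. It is therefore unstable in the same way
for any weights $H_t$ bounded away from zero.

\subsection{Example 2: the exponent condition alone is not enough}

Let $\theta=3/4$ and $S=\{0\}\cup\{\theta^{m^2+i}:m\ge1,\ 0\le i<m\}$, with $m,i$
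integers. Take
\[
f(x,w)=\theta x,\qquad h(x)=\big(x,\operatorname{dist}(x,S)\big),\qquad
\ell(w,v)=w^2+|v|^2,
\]
with $\X=[0,1]$, $\W=\{0\}$ and $\V=[-1,1]\times[0,1]$.
Assumptions~\ref{a:ioss}--\ref{a:exp} hold with $\beta(r,s)=\theta^sr$ and linear
gains. Set $H_0=64$, $\sigma=64/\theta^2$ and $c=1$, and let the true state and
disturbances be zero.

The sign constraint in $\V$ forces all states of a fit, except the last, to lie in
$S$. So the largest possible starting point of a fit of length $N$ is
$z=\theta^{N^2}$, and every other one is at most $\theta^{(N+1)^2}\le\theta^3z$.
Suppose that $\bar x_t=\theta z$ and $H_t=64$. Starting at $z$ gives an objective of
at most
\[
64(1-\theta)^2z^2+\frac{z^2}{1-\theta^2}=\frac{44}{7}z^2.
\]
Any other start gives at least $64(\theta-\theta^3)^2z^2=\frac{441}{64}z^2$, which
is larger. Hence $\hat x_{t|t+N}=z$ and $\bar x_{t+1}=\theta z$. With these values
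the constant weight $64$ solves \eqref{scalar}.

The guess $\bar x_0=\theta z$ therefore yields a run that satisfies
Assumption~\ref{a:prior} and has $\hat x_{k|k}=\theta^Nz>0$ for all $k\ge N$.
Without Assumption~\ref{a:stab}, both RGAS and convergence can fail for every
horizon, even for least squares.

\subsection{Example 3: uniform gains can fail in the first window}

This example does not involve any update of the prior or of its weight. Take
\[
f(x,w)=\min\{1,|x|+x^2\},\qquad h(x)=x,\qquad \ell(w,v)=w^2+v^2,
\]
with $\X=[0,1]$, $\W=\{0\}$, $\V=[-1,1]$ and any $H_0>0$. The state is measured and
$f$ is Lipschitz, so Assumptions~\ref{a:ioss}--\ref{a:exp} hold.

Fix $\mu\in(0,1)$. Given $N$, choose $x_0\in(0,1/2)$ with $x_N=1/2$, and let
$\bar x_0=x_0$ and $v_i=-\mu$. Then $\sum_{i<N}x_i^2=x_N-x_0\le1/2$. Write
$\xi_i=\hat x_{i|N}$. Comparison with the fit that stays at zero gives
\[
H_0\ge\sum_{i<N}\big((\xi_i-y_i)^2-y_i^2\big)\ge\sum_{i<N}(2\mu\xi_i-x_i^2).
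\]
So $\sum_{i<N}\xi_i\le T:=(H_0+1/2)/(2\mu)$, which is independent of $N$. From
$\xi_i\le\xi_{i+1}\le\xi_i\exp(\xi_i)$ we get $\xi_0\le T/N$ and
$\xi_N\le T\exp(T)/N$. The error $|x_N-\hat x_{N|N}|$ thus tends to $1/2$ as
$N\to\infty$.

A gain valid for all large $N$ would satisfy $\pi_v(\mu)\ge1/2$ for every
$\mu\in(0,1)$, which is impossible for $\pi_v\in\mathcal K$. In particular,
least-squares full information estimation is not RGAS for this i-IOSS system. A
related loss of robustness for an unstabilizable linear system, caused there by an
unmodelled process disturbance, appears in \cite[Example~2]{rawlings}.

\section{Conclusions}

The hypotheses of \cite[Theorem~1]{deniz} do not imply robust stability. Once the
exponent condition and local stabilizability are added, the same estimator is RGAS
for all sufficiently long horizons, with a decay rate and gains independent of the
horizon, and it converges when the disturbances vanish. The proof needs only uniform
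upper and lower bounds on the arrival cost, so the uniform gains do not depend on
adapting the weight. Neither added hypothesis can simply be deleted, although we do
not claim that they are the weakest possible.

\begin{thebibliography}{99}

\bibitem{rao} C.~V. Rao, J.~B. Rawlings and D.~Q. Mayne, Constrained state
estimation for nonlinear discrete-time systems: stability and moving horizon
approximations, \emph{IEEE Trans. Automat. Control} 48 (2003), 246--258.

\bibitem{ji} L.~Ji, J.~B. Rawlings, W.~Hu, A.~Wynn and M.~Diehl, Robust stability
of moving horizon estimation under bounded disturbances, \emph{IEEE Trans. Automat.
Control} 61 (2016), 3509--3514.

\bibitem{muller} M.~A. M\"uller, Nonlinear moving horizon estimation in the
presence of bounded disturbances, \emph{Automatica} 79 (2017), 306--314.

\bibitem{deniz} N.~N. Deniz, M.~H. Murillo, G.~Sanchez, L.~M. Genzelis and
L.~L. Giovanini, Robust stability of moving horizon estimation for nonlinear systems
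with bounded disturbances using adaptive arrival cost, arXiv:1906.01060 (2019).
All our comments refer to this version.

\bibitem{sanchez} G.~Sanchez, M.~Murillo and L.~Giovanini, Adaptive arrival cost
update for improving moving horizon estimation performance, \emph{ISA Trans.} 68
(2017), 54--62.

\bibitem{knufer} S.~Kn\"ufer and M.~A. M\"uller, Nonlinear full information and
moving horizon estimation: robust global asymptotic stability, \emph{Automatica}
150 (2023), 110603.

\bibitem{schiller} J.~D. Schiller, S.~Muntwiler, J.~K\"ohler, M.~N. Zeilinger and
M.~A. M\"uller, A Lyapunov function for robust stability of moving horizon
estimation, \emph{IEEE Trans. Automat. Control} 68 (2023), 7466--7481.

\bibitem{allan19} D.~A. Allan and J.~B. Rawlings, A Lyapunov-like function for full
information estimation, \emph{Proc. American Control Conference} (2019), 4497--4502.

\bibitem{allan21} D.~A. Allan and J.~B. Rawlings, Robust stability of full
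information estimation, \emph{SIAM J. Control Optim.} 59 (2021), 3472--3497.

\bibitem{hu} W.~Hu, Generic stability implication from full information estimation
to moving-horizon estimation, arXiv:2105.10125 (2021).

\bibitem{datko} R.~Datko, Uniform asymptotic stability of evolutionary processes in
a Banach space, \emph{SIAM J. Math. Anal.} 3 (1972), 428--445.

\bibitem{grimm} G.~Grimm, M.~J. Messina, S.~E. Tuna and A.~R. Teel, Model
predictive control: for want of a local control Lyapunov function, all is not lost,
\emph{IEEE Trans. Automat. Control} 50 (2005), 546--558.

\bibitem{boccia} A.~Boccia, L.~Gr\"une and K.~Worthmann, Stability and feasibility
of state constrained MPC without stabilizing terminal constraints, \emph{Systems
Control Lett.} 72 (2014), 14--21.

\bibitem{rawlings} J.~B. Rawlings, T.~Quah and M.~A. M\"uller, On asymptotic
stability of the time-varying Kalman filter for unstabilizable linear systems: an
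optimization perspective, arXiv:2609.18925 (2026).

\end{thebibliography}
\end{document}
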